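# THE PRICE OF LEARNING NEURON-WISE DROPOUT RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive dropout gives every neuron its own retain rate and learns these rates from the training data. We determine how well this can be done for a layer of $d$ Gaussian neurons, with arbitrary and unknown correlations, that feeds a linear output under the squared loss. Suppose that the best rates for the true distribution give excess test risk $\epsilon$. We construct a procedure that learns rates with excess risk of order $\sqrt{\epsilon}\log d$, and we prove that no learning algorithm can guarantee less. For wide layers the two bounds match up to absolute constants, except within polylogarithmic factors of the extreme values of $\epsilon$. Tuning bounds that count hyperparameters are vacuous in this regime, and even the best pruned layer can have risk of order $\epsilon^{1/4}$. The upper bound combines a covering theorem, in which a Frobenius norm replaces the usual trace, with a test that certifies this norm from the sample.

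## 1 INTRODUCTION

Dropout (Srivastava et al., 2014) regularizes a network by deleting neurons at random during training. Its strength is set by the retain rates, which are traditionally shared within a layer and found by grid search. Zhai & Wang (2018) proposed to give each neuron its own rate, and to learn all of the rates by penalizing a Rademacher complexity bound.

However, a complexity bound does not say whether the learned rates are any good. A grid search comes with such a guarantee, since it does nearly as well as the best rate on the grid. With one rate per neuron, the hyperparameters can far outnumber the samples. The basic question about adaptive dropout is therefore this: if some setting of the rates generalizes well, how well can a learner generalize without being told that setting?

In this paper we answer the question for one layer of Gaussian neurons. If the best rates have excess risk $\epsilon$, then the optimal guarantee is $\sqrt{\epsilon}\log d$.

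This law has three consequences. First, neuron-wise rates are learnable at a cost that is logarithmic in their number. This requires no sparsity, no bound on the weights and no condition on the correlations. Second, learning the rates has a polynomial price, which no regularizer or validation scheme can avoid. Third, pruning and refitting is not enough, since it can be stuck at $\epsilon^{1/4}$ even when an oracle chooses the surviving neurons.

We know of no earlier sharp comparison with the test risk of the best neuron-wise rates, or of the best per-feature ridge penalties, for an unknown distribution in high dimension. The result is statistical: the procedure uses exhaustive search, and the layers below the dropout layer are fixed. Section 2 discusses earlier work. Section 3 states the theorems and the procedure, Section 4 gives the extremal examples, and Section 5 concludes. All proofs are in the appendix.

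## 2 RELATED WORKS

Several methods learn dropout rates, including standout (Ba & Frey, 2013), variational dropout (Kingma et al., 2015) and the regularizer of Zhai & Wang (2018). LeJeune et al. (2021) show that such methods correspond to sparsity penalties in linear models. For example, with one layer the default regularizer of Zhai and Wang is proportional to $\|\theta\|_1\|w\|_\infty$, and minimizing it over the rates gives the lasso penalty. Gao & Zhou (2016) and Arora et al. (2021) bound the capacity of dropout networks. These works do not compare the risk of learned rates with that of the best rates.

Dropout before a linear output is a generalized ridge regression (Wager et al., 2013), so the closest results concern the tuning of ridge penalties. On a fixed design, one penalty can be tuned at almost no cost (Bellec & Yang, 2020), and a finite list at a cost logarithmic in its length (Arlot & Bach, 2009; Dalalyan & Salmon, 2012). Feng & Simon (2019) analyze validation with a remainder that grows with the number of hyperparameters. Ignatiadis & Lolas (2020) treat a fixed number of groups asymptotically. With $d\ge n$ separate rates, bounds of this type give nothing. Sparsity oracle inequalities (Bunea et al., 2007; Koltchinskii & Yuan, 2010) do scale with $\log d$, but they compare with a small subset of the neurons. Proposition 4.1 shows that this benchmark is too weak.

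Our proofs borrow several ideas. The leave-one-column analysis of ridge regression follows Bartlett et al. (2020) and Tsigler & Bartlett (2023). The covering theorem starts from Maurey's sampling argument (Pisier, 1981) and uses the pinning, or correlation rounding, lemma (Montanari, 2008; Barak et al., 2011; Raghavendra & Tan, 2012). Estimating a Frobenius norm from products of distinct samples is standard in covariance testing (Chen et al., 2010). The lower bound hides rare and weak features, as in Donoho & Jin (2004) and Ingster et al. (2009).

## 3 LEARNING THE RETAIN RATES

Let $x\in\mathbb R^d$ be the outputs of a fixed layer, which may be the input layer. We observe $n\ge2$ independent samples from
$$x\sim N(0,\Sigma),\qquad y=\langle\beta^*,x\rangle+\sigma g,\qquad \Sigma_{ii}=1,\quad \operatorname{Var}\langle\beta^*,x\rangle\le1,\quad 1\le\sigma^2\le2, \tag{1}$$
where $g$ is standard normal and independent of $x$. The learner does not know $\Sigma$, $\beta^*$ or $\sigma$, and $\Sigma$ may be singular. The excess risk of a predictor is $R(f)=\mathbb E_x(f(x)-\langle\beta^*,x\rangle)^2$.

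Given retain rates $\theta\in[0,1)^d$, the dropout network outputs $\sum_i r_iw_ix_i$ with independent $r_i\sim\text{Bernoulli}(\theta_i)$. Training minimizes the squared loss averaged over $r$, and prediction uses the mean output. Write $\beta=\theta\odot w$, let $\gamma_i=\theta_i/(1-\theta_i)$ be the *retain odds*, and let $X_i$ be the $i$th column of the sample matrix $X$. The trained predictor is
$$\hat\beta_\theta=\arg\min_\beta\ \|y-X\beta\|^2+\sum_i\|X_i\|^2\beta_i^2/\gamma_i. \tag{2}$$
We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

Throughout, $\ell=\log(nd)$, and $c,C$ are positive absolute constants that may change from line to line. For a matrix, $\|\cdot\|$ is the operator norm and $\operatorname{tail}_k$ is the Frobenius distance to the matrices of rank at most $k$. Eigenvalues $\lambda_j$ are listed in decreasing order and padded with zeros.

### 3.1 THE ORACLE RISK

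**Definition** The oracle risk of a distribution at sample size $n$ is
$$\epsilon^*=\inf_{\theta\in[0,1)^d}\mathbb E\,R(\hat\beta_\theta).$$

**Theorem 3.1.** *The procedure of Section 3.3 chooses rates $\hat\theta$ from the sample and returns the dropout fit $\hat f$ with these rates on one sixth of the sample. For every distribution of the form (1), with probability at least $1-1/n$,*
$$R(\hat f)\le C\left(\ell\sqrt{\epsilon^*}+\ell^5\epsilon^*+\frac{\ell^6}{\sqrt n}\right).$$

**Theorem 3.2.** *Let $n\ge C$, $d\ge n^6$ and $C\log(n)/n\le\epsilon\le1/\log^2d$. For every learning algorithm there is a distribution of the form (1) with $\epsilon^*\le\epsilon$ on which, with probability at least $1/2$, its output satisfies*
$$R(\hat f)\ge c\sqrt\epsilon\,\log d.$$

The proofs are in Sections 6.4 and 6.5. We note four points.

i: For $d\ge n^6$ and $\ell^{10}/n\le\epsilon\le\ell^{-8}$, the optimal guarantee over distributions with $\epsilon^*\le\epsilon$ is $\Theta(\sqrt\epsilon\log d)$.

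ii: In every regime the guarantee is at most $C\ell^6\sqrt{\epsilon^*+1/n}$. For polynomial width, an oracle rate $n^{-\alpha}$ with $0<\alpha\le1$ becomes $n^{-\alpha/2}$, up to logarithms.

iii: The benchmark is the actual test risk of dropout training, rather than an upper bound on it.

iv: The lower bound applies to all predictors, whether or not they are linear or use dropout.

### 3.2 THE COMPLEXITY OF GOOD RATES

Let $\phi_1,\dots,\phi_d$ be the columns of $\Phi=\Sigma^{1/2}$, which are unit vectors. We identify the predictor $\langle\beta,x\rangle$ with the vector $\Phi\beta$. With $u=\Phi\beta^*$, its risk is $\|\Phi\beta-u\|^2$. A small oracle risk forces the following structure.

**Proposition 3.3.** *There is an absolute constant $C_1$ with the following property. If $\ell/n\le\epsilon\le c$ and $\epsilon^*<\epsilon$, then there are weights $\gamma_i\ge0$ such that $T=\sum_i\gamma_i\phi_i\phi_i^\top$ and its eigenvalues $t_j$ satisfy*
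$$\sum_j\min(t_j,1)\le \frac n2,\qquad \sum_j\min(t_j,1)^2\le C_1n\epsilon,\qquad \langle u,(I+T)^{-1}u\rangle\le C_1\sqrt\epsilon.$$

The last quantity is a penalized approximation error, by the ridge identity
$$\langle u,(I+T)^{-1}u\rangle=\min_\beta\ \|u-\Phi\beta\|^2+\sum_i\beta_i^2/\gamma_i. \tag{3}$$

The first sum in Proposition 3.3 can be of order $n$. Maurey's argument depends on this sum and gives covers of size $e^{Cn\ell}$, far too many for $n$ samples. The next theorem uses the second sum instead.

**Theorem 3.4.** *Let $\psi_1,\dots,\psi_d$ be vectors of norm at most one, let $K\ge1$ be an integer, and put $T_\pi=\sum_i\pi_i\psi_i\psi_i^\top$. The set*
$$\Big\{\sum_ib_i\psi_i:\ \sum_i b_i^2/\pi_i\le1\text{ for some }\pi\ge0\text{ with }\|\pi\|_1\le80n,\ \operatorname{tail}_K(T_\pi)^2\le K\Big\}$$
*can be covered by $\exp(CK\ell^3)$ balls of radius one.*

This set depends on the unknown correlations. Each of them can be estimated only to within $n^{-1/2}$, and plugging in the estimates can inflate $\|T_\pi\|_F^2$ by order $n$. We instead use the kernel between two independent blocks of samples. It certifies the required bound for all candidate weights at once, down to the level $\sqrt n\,\ell^3$. This is precise enough for Theorem 3.1.

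### 3.3 THE PROCEDURE

If $n$ is below an absolute constant, return $\hat\theta=0$. Otherwise take six disjoint blocks of $m=\lfloor n/6\rfloor$ samples. For each guess $\epsilon=2^j\ell/n\le1$, $j\ge0$, set
$$k=\lceil C_1n\epsilon+\sqrt n\,\rceil,\qquad a=C_1\sqrt\epsilon.$$
Carry out Steps 1–3 for every set $A$ of at most $2k$ neurons, called *anchors*. The absolute constants $C_2,C_3$ are fixed in Section 6.4.

1. **Regress.** Regress each neuron on the anchors in block 1. Let $\omega_i$ be twice the root mean square of the $i$th residual on that block. Let $\psi_i$ be this residual, as a linear function of $x$, divided by $\omega_i$. Set $\psi_i=0$ if $\omega_i=0$.

2. **Test.** Let $\Psi_2,\Psi_3$ hold the values of the $\psi_i$ on blocks 2 and 3, divided by $\sqrt m$. Consider the *grid* of vectors $\pi\ge0$ whose entries are multiples of $n^{-1/2}$ and sum to at most $80n$. Accept $\pi$ if
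$$\lambda_{4k+1}\big(\Psi_2\operatorname{diag}(\pi)\Psi_2^\top\big)\le C_2\ell,\qquad \operatorname{tail}_{4k}\big(\Psi_2\operatorname{diag}(\pi)\Psi_3^\top\big)\le40\sqrt k. \tag{4}$$

3. **Thin.** Consider the predictors $\sum_ib_i\psi_i$ with $\sum_ib_i^2/\pi_i\le5a$ for some accepted $\pi$. Keep a maximal subset whose pairwise root mean square distances on block 2 exceed $C_3\sqrt{a\ell}$. Also take a smallest $n^{-1/2}$-net of the ball of radius $n$ in the span of the anchors, with distances measured on block 1. The *candidates* are the sums of a kept predictor and a net point.

4. **Select.** Among the candidates for all anchor sets, take one with least squared error on block 4. Let $A,\pi$ be its anchors and weights, and let $\bar\beta$ be its coefficient vector on the original neurons.

5. **Train.** Give each anchor the retain odds $|A|\bar\beta_i^2/a$. Give each other neuron the odds $\pi_i/\omega_i^2$, or zero if $\omega_i=0$. Solve (2) on block 5.

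Finally, add the zero predictor to the fits from all guesses, and return the one with least squared error on block 6.

## 4 EXAMPLES

### 4.1 A HIDDEN GROUP

Theorem 3.2 comes from the following distribution. Let $v_0,w,g,e_1,\dots,e_d$ be independent standard normals, and let $H$ be a set of $N=n^2$ neurons. Put
$$v=\sqrt{1-\alpha^2}\,v_0+\alpha w,\qquad y=v+g,\qquad x_i=\begin{cases}\rho v+\sqrt{1-\rho^2}\,e_i,&i\in H,\\ \rho v_0+\sqrt{1-\rho^2}\,e_i,&i\notin H,\end{cases} \tag{5}$$
with $\rho^2=1/(n\delta)$. An oracle that retains only neurons of $H$ underestimates $v$ by a fraction of order $\delta$, so its risk is of order $\delta^2$. A learner cannot locate $H$ when $\alpha^2$ is a small multiple of $\delta\log d$, and it loses the whole component $\alpha w$.

### 4.2 PRUNING

Learned rates are often used to select a few neurons and refit. This can be polynomially worse than Theorem 3.1.

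**Proposition 4.1.** *For $C\log(n)/n\le\epsilon\le c$ and $d=n^2$, there is a distribution of the form (1) with $\epsilon^*\le\epsilon$ on which least squares on any fixed set of at most $n$ neurons has expected risk at least $c\,\epsilon^{1/4}$.*

### 4.3 BOUNDED INPUTS

The bound of Zhai & Wang (2018) assumes only bounded inputs. At that level of generality, no comparison with the oracle is possible.

**Proposition 4.2.** *Let $n\ge C$ and $d\ge n^5$. For every learning algorithm there is a distribution on $[-1,1]^d\times\{\pm1\}$ on which its expected squared error is at least $1/5$, while (2) with some $\theta\in\{0,1/2\}^d$ has expected squared error at most $9/n$.*

## 5 CONCLUSION

For a Gaussian layer with unknown correlations, the price of learning one retain rate per neuron is a square root of the risk and a logarithm of the width. Some assumption on the distribution is necessary, and pruning does not reach this guarantee.

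The main open question is which exponent can be reached in polynomial time. It also remains to treat the cross-entropy loss, and rates in several jointly trained layers.

## 6 APPENDIX

### 6.1 GAUSSIAN PRELIMINARIES

A sample of size $m$ can be written as $X=\sqrt m\,S\Phi$ and $y=\sqrt m\,Su+\sigma g$. Here $S$ has independent $N(0,1/m)$ entries and columns $s_j$, and $g$ is now a standard normal vector. The root mean square of a predictor $v$ on the sample is $\|Sv\|$. We use four standard facts (Vershynin, 2018; Laurent & Massart, 2000; Liaw et al., 2017).

**(G1)** On a fixed subspace of dimension $r\le m$, all singular values of $S$ are within $\sqrt{r/m}+t$ of one, with probability at least $1-2e^{-mt^2/2}$.

**(G2)** For fixed $t_j\ge0$, with probability at least $1-2e^{-m}$,
$$\Big\|\sum_jt_js_js_j^\top-\frac1m\sum_jt_j\,I\Big\|\le C\Big(\max_jt_j+\Big(\frac1m\sum_jt_j^2\Big)^{1/2}\Big).$$
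This is Bernstein's inequality applied on a $1/4$-net of the sphere.

**(G3)** For a fixed matrix $B\neq0$,
$$\Pr(\|SB\|_F>2\|B\|_F)\le e^{-m/2},\qquad \Pr\big(\|SB\|_F^2<\tfrac12\|B\|_F^2\big)\le\exp\Big(-\frac{m\|B\|_F^2}{16\|B\|^2}\Big).$$

**(G4)** Let $\mathcal T$ be a subset of the unit ball and $\xi$ a standard normal vector. With probability at least $1-2e^{-t^2}$,
$$\sup_{v\in\mathcal T}\big|\|Sv\|-\|v\|\big|\le C\big(\mathbb E\sup_{v\in\mathcal T}|\langle\xi,v\rangle|+t\big)/\sqrt m.$$

**Lemma 6.1.** *Let $\mathcal L$ be a fixed list of linear predictors with $\log(n|\mathcal L|)\le cn$. With probability at least $1-n^{-2}$, a least squares choice $\hat v\in\mathcal L$ on one block satisfies*
$$\|\hat v-u\|^2\le C\min_{v\in\mathcal L}\|v-u\|^2+C\log(n|\mathcal L|)/n.$$

*Proof.* Put $e_v=S(v-u)$ and $t=\log(n|\mathcal L|)$. The choice minimizes $\|e_v\|^2-2\sigma\langle e_v,g\rangle/\sqrt m$. By (G1) and a union bound, every $v$ satisfies $\frac12\|v-u\|\le\|e_v\|\le2\|v-u\|$ and $|\langle e_v,g\rangle|\le C\sqrt t\,\|e_v\|$. The criterion then lies between $\frac12\|e_v\|^2-Ct/n$ and $\frac32\|e_v\|^2+Ct/n$. □

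### 6.2 THE RISK OF DROPOUT AND PROOF OF PROPOSITION 3.3

In this subsection $m$ is $n$ or $\lfloor n/6\rfloor$, and $\ell\le cn$. Fix odds $\gamma$ and any $\nu>0$. Define
$$T=\nu\sum_i\gamma_i\phi_i\phi_i^\top,\qquad G=\nu I+STS^\top,\qquad M=TS^\top G^{-1}.$$
Define $\tilde T,\tilde G,\tilde M$ in the same way, with $\gamma_i/\|S\phi_i\|^2$ in place of $\gamma_i$. Solving (2) gives
$$\Phi\hat\beta_\theta-u=-(I-\tilde MS)u+\sigma\tilde Mg/\sqrt m. \tag{6}$$
By rotation invariance we may take $T=\operatorname{diag}(t_j)$ with $t_j$ decreasing.

Let $\eta=C\sqrt{\ell/n}\le1/2$. Let $\mathcal N$ be the event that all $\|S\phi_i\|^2$ and $\|s_j\|^2$ are within $\eta/2$ of one. By (G1), it has probability at least $1-n^{-2}$. On $\mathcal N$ we have $(1-\eta)T\preceq\tilde T\preceq(1+\eta)T$.

Suppose that at most $m/2$ of the $t_j$ exceed one and that the others sum to at most $Cm$. Then, with probability at least $1-Ce^{-cm}$,
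$$\|T^{1/2}w\|\le C\big(\|ST^{1/2}w\|+\|w\|\big)\quad\text{for all }w. \tag{7}$$
To see this, write $w=w_1+w_2$, with $w_1$ supported where $t_j>1$ and $w_2$ on the other coordinates. Then $\|T^{1/2}w_2\|\le\|w\|$, while $\|ST^{1/2}w_2\|\le C\|w\|$ by (G2) and $\|T^{1/2}w_1\|\le5\|ST^{1/2}w_1\|$ by (G1).

**Lemma 6.2.** *On $\mathcal N$, $\sum_j((\tilde M-M)S)_{jj}^2\le C\ell$. If also (7) holds and $G\succeq I/3$, then $\|\tilde M-M\|\le C\eta$. These last two conditions alone imply $\|M\|\le C$.*

*Proof.* Put $U=G^{-1/2}ST^{1/2}$, so that $\|U\|\le1$ and $M=T^{1/2}U^\top G^{-1/2}$. Also $SM=I-\nu G^{-1}$ has norm at most one. Hence (7) and $G\succeq I/3$ give $\|M\|\le C$.

On $\mathcal N$, write $\tilde T=T^{1/2}(I+D)T^{1/2}$ with $\|D\|\le\eta$. Then $\tilde G=G^{1/2}(I+UDU^\top)G^{1/2}$, so $\tilde G^{-1}=G^{-1/2}(I+D')G^{-1/2}$ with $\|D'\|\le2\eta$. Therefore
$$\tilde M-M=T^{1/2}FG^{-1/2},\qquad F=(I+D)U^\top(I+D')-U^\top,\qquad\|F\|\le4\eta.$$
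Since $T$ is diagonal, $(\tilde M-M)S$ has the same diagonal as $FU$, and $\|FU\|_F^2\le16m\eta^2\le C\ell$. Finally, $S(\tilde M-M)=-\nu G^{-1/2}D'G^{-1/2}$ has norm at most $2\eta$, so (7) gives $\|\tilde M-M\|\le C\eta$. □

*Proof of Proposition 3.3.* Take $m=n$ and rates with expected risk at most $\epsilon$. By (6),
$$\mathbb E\|(I-\tilde MS)u\|^2\le\epsilon,\qquad\mathbb E\|\tilde M\|_F^2\le n\epsilon. \tag{8}$$
Put $\tau_j=\min(t_j,1)$. By continuity, choose $\nu$ so that $n\nu+\sum_j\tau_j=n/2$. The weights in the proposition are $\nu\gamma_i$, and the first claim holds.

Let $G_j=G-t_js_js_j^\top$ and $q_j=s_j^\top G_j^{-1}s_j$. By the Sherman–Morrison formula,
$$h_j:=(MS)_{jj}=\frac{t_jq_j}{1+t_jq_j}.$$

*Second claim.* On $\mathcal N$, Cauchy–Schwarz gives $\sum_j(\tilde MS)_{jj}^2\le2\|\tilde M\|_F^2$. So Lemma 6.2 and (8) imply $\mathbb E[1_{\mathcal N}\sum_jh_j^2]\le Cn\epsilon$.

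Fix $j$, and let $P$ project onto the orthogonal complement of $\{s_i:i\ne j,\ t_i>1\}$. Its rank is at least $n/2$, and it is independent of the remaining columns. Cauchy–Schwarz and independence give
$$q_j\ge\frac{\|Ps_j\|^4}{s_j^\top PG_jPs_j},\qquad \mathbb E\,s_j^\top PG_jPs_j\le\nu+\frac1n\sum_i\tau_i=\frac12.$$
The denominator is at most $2$ with probability at least $3/4$. Also $\|Ps_j\|^2\ge1/4$ with probability at least $1-e^{-cn}$. Thus with probability at least $1/2$, the event $\mathcal N$ holds and $h_j\ge\tau_j/33$. It follows that $\sum_j\tau_j^2\le Cn\epsilon$.

*Third claim.* The indices with $t_j>\sqrt\epsilon$ contribute at most $Cn\sqrt\epsilon$ to $\sum_j\tau_j$. By (G2), with probability at least $1-2e^{-n}$,
$$\nu I+\sum_{t_j\le\sqrt\epsilon}t_js_js_j^\top\succeq(\tfrac12-C\sqrt\epsilon)I\succeq I/3. \tag{9}$$
Let $\mathcal G$ be the event that (7) and (9) hold and all $\|s_j\|^2\le2$. Then $\Pr(\mathcal G)\ge1/2$. On $\mathcal G$, if $t_j>\sqrt\epsilon$ then $q_j\le6$, and otherwise $h_j\le6t_j\le1/2$. In both cases $1-h_j\ge1/(6(1+t_j))$.

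Replacing $s_j$ by $-s_j$ preserves $G$ and $\mathcal G$. It negates the off-diagonal entries in row $j$ of $MS$. So $\mathbb E[1_{\mathcal G}MS]$ is diagonal, and
$$\tfrac1{12}\langle u,(I+T)^{-1}u\rangle\le\mathbb E\big[1_{\mathcal G}\langle u,(I-MS)u\rangle\big].$$
By Lemma 6.2, the integrand is at most $\|(I-\tilde MS)u\|+C\eta\|Su\|$ on $\mathcal N$, and at most $1+C\|Su\|$ elsewhere. Since $\mathbb E\|Su\|^2\le1$, (8) and Cauchy–Schwarz bound the right side by $\sqrt\epsilon+C\eta+C/n\le C\sqrt\epsilon$. □

We also need a converse.

**Lemma 6.3.** *Let $\nu=1$ and $K\le m/4$. Suppose that $\sum_{j>K}t_j\le80n$ and $\sum_{j>K}t_j^2\le K$. With probability at least $1-Cn^{-2}$,*
$$R(\hat\beta_\theta)\le C\langle u,(I+T)^{-1}u\rangle+C(K+\ell)/n.$$

*Proof.* At most $2K$ of the $t_j$ exceed one, so we may assume (7) and $\mathcal N$. Also $G\succeq I$.

The first $K$ rows of $M$ have squared Frobenius norm at most $K\|M\|^2$. The others contribute at most $\sum_{j>K}t_j^2\|s_j\|^2\le4K$, by (G3). Lemma 6.2 now gives $\|\tilde M\|\le C$ and $\|\tilde M\|_F^2\le C(K+\ell)$. By Gaussian concentration, $\|\tilde Mg\|^2\le C(K+\ell)$.

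Write $u=T^{1/2}w+u'$ with $\|w\|^2+\|u'\|^2=\langle u,(I+T)^{-1}u\rangle$. With $B=ST^{1/2}$,
$$(I-MS)T^{1/2}w=T^{1/2}(I+B^\top B)^{-1}w,$$
which has norm at most $C\|w\|$ by (7). By (G3) and Lemma 6.2, $\|(I-MS)u'\|\le C\|u'\|$ and $\|(\tilde M-M)Su\|\le C\eta$. Substituting in (6) proves the lemma. □

### 6.3 PROOF OF THEOREM 3.4

**Lemma 6.4.** *Let $\mathcal Z$ be a set of at most $D$ points in a Euclidean space, where $D\ge2$. Suppose that each $v\in\mathcal U$ is the mean of a law $p_v$ on $\mathcal Z$. Let $\delta,V>0$, and let $\zeta(z,z')\le\langle z,z'\rangle$ be a function such that, for all $v,v'\in\mathcal U$,*
$$\mathbb E_{p_v\otimes p_v}\zeta\ge\|v\|^2-\delta^2/16,\qquad \mathbb E_{p_v\otimes p_{v'}}\zeta^2\le V^2.$$
*Then $\mathcal U$ contains a $\delta$-net of size at most $2\exp(1024V^2\log^2D/\delta^4)$.*

*Proof.* It suffices to bound the size of a finite subset $\mathcal U_0$ whose pairwise distances exceed $\delta$. Let $U$ be uniform on $\mathcal U_0$. Given $U$, draw $Z_1,Z_2,\dots$ independently from $p_U$.

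Let $H_t$ be the entropy of $Z_{t+1}$ given $Z_{\le t}$. By exchangeability,
$$I(Z_{t+1};Z_{t+2}\mid Z_{\le t})=H_t-H_{t+1}.$$
These terms sum to at most $\log D$. Hence some integer $0\le t\le1024V^2\log D/\delta^4$ makes this information at most $\delta^4/(1024V^2)$.

Let $P$ be the law of $(Z_{t+1},Z_{t+2})$. Let $Q$ be the law of two conditionally independent copies of $Z_{t+1}$ given $Z_{\le t}$. By data processing,
$$\sum(\sqrt P-\sqrt Q)^2\le \mathrm{KL}(P\|Q)\le\frac{\delta^4}{1024V^2}.$$
Both laws are mixtures of products $p_v\otimes p_{v'}$. So Cauchy–Schwarz gives
$$\mathbb E_P\zeta-\mathbb E_Q\zeta=\sum(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)\zeta\le\frac{\delta^2}{32V}\cdot2V=\frac{\delta^2}{16}.$$

Put $\bar U=\mathbb E[U\mid Z_{\le t}]$. We have $\mathbb E_P\zeta\ge\mathbb E\|U\|^2-\delta^2/16$ and $\mathbb E_Q\zeta\le\mathbb E\|\bar U\|^2$. Therefore $\mathbb E\|U-\bar U\|^2\le\delta^2/8$, and $\|U-\bar U\|\le\delta/2$ with probability at least $1/2$. The vector $\bar U$ takes at most $D^t$ values, and each is within $\delta/2$ of at most one point of $\mathcal U_0$. Thus $|\mathcal U_0|\le2D^t$. □

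To apply the lemma we need a small alphabet. Let $e_1,\dots,e_d$ be unit vectors, let $\mu_i\in[0,1]$, and let $q_i\ge1/(2d)$ satisfy $\sum_iq_i\le1$. Let $c_i$ be the least number of the form $2^j/d$, $j\ge0$, that is at least $\mu_i/q_i$. Then
$$c_i\le2\mu_i/q_i+1/d,\qquad c_i\le4d. \tag{10}$$
Let $z=c_ie_i$ with probability $\mu_i/c_i\le q_i$, and $z=0$ otherwise. Then $\mathbb Ez=\sum_i\mu_ie_i$. Even if the signs of the $e_i$ vary, $z$ lies in a fixed set of at most $7d^2$ points.

**Lemma 6.5.** *Fix unit vectors $\xi_1,\dots,\xi_d$, and write $T=\sum_i\pi_i\xi_i\xi_i^\top$ for $\pi\ge0$.*

*(a) For $0<\delta\le1$, the vectors $\sum_i\alpha_i\sqrt{\pi_i}\,\xi_i$ with $\|\alpha\|\le1$ and $\|T\|_F\le1$ have a $\delta$-net of size at most $\exp(C\ell^2/\delta^4)$.*

*(b) The set of matrices $T$ with $\|T\|_F=1$ and $\operatorname{tail}_K(T)\le1/32$ contains a Frobenius $1/4$-net of size at most $\exp(CK\ell^2)$.*

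*Proof.* In both cases $\pi_i\le1$.

(a) Take $e_i=\pm\xi_i$ according to the sign of $\alpha_i$, with $\mu_i=|\alpha_i|\sqrt{\pi_i}$ and $q_i=(\alpha_i^2+1/d)/2$. By (10), $\mu_ic_i\le4\pi_i+1/d$. Hence
$$0\preceq\mathbb Ezz^\top\preceq4T+\frac1d\sum_i\xi_i\xi_i^\top,\qquad\|\mathbb Ezz^\top\|_F\le5.$$
For independent $z,z'$ drawn from any two such laws, $\mathbb E\langle z,z'\rangle^2=\langle\mathbb Ezz^\top,\mathbb Ez'z'^\top\rangle\le25$. Apply Lemma 6.4 with $\zeta=\langle z,z'\rangle$.

(b) Let $P$ project onto the leading $K$ eigenvectors of $T$, and put $P^\perp=I-P$. Take
$$e_i=\xi_i\xi_i^\top,\qquad\mu_i=\pi_i,\qquad q_i=\tfrac12\big(\pi_i\|P\xi_i\|^2/\sqrt K+1/d\big).$$
The $q_i$ sum to at most one, because $\operatorname{tr}(PT)\le\sqrt K$. By (10), $c_i\|P\xi_i\|^2\le5\sqrt K$. Therefore
$$c_ic_j\langle\xi_i,\xi_j\rangle^2\le50K+2c_ic_j\langle P^\perp\xi_i,P^\perp\xi_j\rangle^2.$$
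Set $\zeta=\min(\langle z,z'\rangle,50K)\ge0$, which does not depend on $T$. For two draws from the law of $T$,
$$1-\mathbb E\zeta\le2\|P^\perp TP^\perp\|_F^2\le1/512.$$
For draws from the laws of $T$ and $T'$, we have $\mathbb E\zeta^2\le50K\langle T,T'\rangle\le50K$. Apply Lemma 6.4 with $\delta=1/4$. □

*Proof of Theorem 3.4.* We build a tree of subspaces with root $\{0\}$. At a node $W$, let $Q$ project onto $W^\perp$. Apply Lemma 6.5(b) to the nonzero vectors $Q\psi_i$, normalized. For each net point $T_0$, create a child by adding to $W$ the leading $K$ eigenvectors of $T_0$, omitting those with eigenvalue zero. Stop at depth $\lceil\log_2(80n)\rceil$. The tree has at most $\exp(CK\ell^3)$ nodes, each of dimension at most $CK\ell$.

Let $\pi$ be as in the theorem. At every node, $\operatorname{tail}_K(QT_\pi Q)\le\sqrt K$. If $\|QT_\pi Q\|_F>32\sqrt K$, then the normalization of $QT_\pi Q$ is within $1/4$ of a net point. Passing to the corresponding child multiplies $\|QT_\pi Q\|_F$ by at most $1/4+1/32<1/2$. Since $\|T_\pi\|_F\le80n$, some node satisfies $\|QT_\pi Q\|_F\le32\sqrt K$.

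At that node, decompose $v=\sum_ib_i\psi_i$. The part $Qv$ lies in $(32\sqrt K)^{1/2}$ times the set of Lemma 6.5(a). This scaled set is covered by $\exp(CK\ell^2)$ balls of radius $1/2$. The other part lies in a ball of radius $\sqrt{80n}$ in $W$, which is covered by $(1+4\sqrt{80n})^{\dim W}\le\exp(CK\ell^2)$ such balls. Taking sums of center points, over all nodes, proves the theorem. □

### 6.4 PROOF OF THEOREM 3.1

Let $\mathcal E=\ell\sqrt{\epsilon^*}+\ell^5\epsilon^*+\ell^6/\sqrt n$. The zero predictor has risk at most one, which settles bounded $n$. By Lemma 6.1 on block 6, it suffices to show that one of the final fits has risk at most $C\mathcal E$. We may assume that $\mathcal E$ is below any required absolute constant.

Fix the smallest guess $\epsilon>\epsilon^*$. Then $\ell/n\le\epsilon\le2\epsilon^*+\ell/n$. Put
$$K=\lceil C_4(k\ell^2+\sqrt n\,\ell^3)\rceil$$
for a large constant $C_4$. We have
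$$a\ell+K\ell^3/n\le C\mathcal E. \tag{11}$$
In particular, the number of anchor sets, at most $(d+1)^{2k}$, is at most $e^{cn}$ for as small a constant $c$ as we need.

**Block 1.** By (G1) and a union bound, with probability at least $1-e^{-cn}$,
$$\tfrac12\|v\|\le\|S_1v\|\le2\|v\|$$
on the span of any $2k+1$ neurons. Condition on such a block. Let $Q$ project onto the orthogonal complement of the anchors. The display and the optimality of least squares give
$$\|\psi_i\|\le1,\qquad\omega_i\le4\|Q\phi_i\|,\qquad\omega_iQ\psi_i=Q\phi_i. \tag{12}$$

**Blocks 2 and 3.** For each anchor set, let $\Psi$ have columns $\psi_i$. Apply (G4), with $t=c\sqrt m$, to
$$\{\Psi b:\ \|\Psi b\|+C\sqrt{\ell/n}\,\|b\|_1\le1\}.$$
For large $C$, the expected supremum in (G4) is a small multiple of $\sqrt m$. By homogeneity and a union bound, with probability at least $1-e^{-cn}$,
$$\big|\|S\Psi b\|-\|\Psi b\|\big|\le\tfrac14\|\Psi b\|+C\sqrt{\ell/n}\,\|b\|_1 \tag{13}$$
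for all $b$, all anchor sets and $S\in\{S_2,S_3\}$.

For a grid vector $\pi$, put $B=\Psi\operatorname{diag}(\pi)^{1/2}$, so that $T_\pi=BB^\top$. Since $\|\pi\|_1\le80n$, (13) gives
$$\tfrac34\|Bw\|-C\sqrt\ell\,\|w\|\le\|SBw\|\le\tfrac54\|Bw\|+C\sqrt\ell\,\|w\|\quad\text{for all }w. \tag{14}$$
The matrices in (4) are $S_2T_\pi S_2^\top$ and $S_2T_\pi S_3^\top$.

**A good weight vector is accepted.** Take $\gamma$ and $T$ from Proposition 3.3, and $\beta$ attaining (3). At most $k$ eigenvalues of $T$ exceed one. So $\sum_{j>k}t_j\le n/2$ and $\operatorname{tail}_k(T)\le\sqrt k$.

Guruswami & Sinop (2012) prove that, for $r\ge k$, every matrix has at most $r$ columns whose span leaves a squared Frobenius residual at most $\frac{r+1}{r+1-k}$ times that of the best rank-$k$ approximation. Apply this with $r=2k$ to the columns $\sqrt{\gamma_i}\phi_i$. It gives an anchor set with $\operatorname{tr}(QTQ)\le n$.

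Put $\pi'_i=\gamma_i\omega_i^2$ and $b'_i=\beta_i\omega_i$. By (12),
$$\|\pi'\|_1\le16n,\qquad\sum_i(b'_i)^2/\pi'_i\le a,\qquad\|Q(u-\Psi b')\|\le\sqrt a,\qquad QT_{\pi'}Q=QTQ.$$
By eigenvalue interlacing, $\operatorname{tail}_{3k}(T_{\pi'})\le\sqrt k$.

Round each $\pi'_i$, independently and without bias, to an adjacent multiple $\pi_i$ of $n^{-1/2}$. The variance is at most $\pi'_i/\sqrt n$. Put $b_i=b'_i\pi_i/\pi'_i$. The four quantities
$$\|\pi\|_1,\qquad\|T_\pi-T_{\pi'}\|_F^2,\qquad\sum_ib_i^2/\pi_i,\qquad\|\Psi(b-b')\|^2$$
have expectations at most $16n$, $16k$, $a$ and $a$. By Markov's inequality, some outcome keeps all four within five times these bounds. For that outcome, $\pi$ is a grid vector and
$$\operatorname{tail}_{3k}(T_\pi)\le10\sqrt k,\qquad\sum_ib_i^2/\pi_i\le5a,\qquad\|Q(u-\Psi b)\|\le4\sqrt a. \tag{15}$$

This choice does not depend on blocks 2 and 3. Since (15) gives $\lambda_{4k}(T_\pi)\le10$, the first test passes for a suitable $C_2$, by (14) and the min-max principle. The second test passes with probability at least $1-2e^{-m/2}$, by applying (G3) twice to $T_\pi$ minus its best rank-$3k$ approximation.

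**Every accepted vector has a small tail.** For a grid vector, write $T_\pi=T_++T_-$, where $T_+$ is the spectral part with eigenvalues above $C_5\ell$. If $C_5$ is large, (14) and the first test imply $\operatorname{rank}T_+\le4k$ for accepted $\pi$. For every grid vector, (14) also gives
$$\|T_-\|,\quad\|S_3T_-\|,\quad\|S_2T_-S_3^\top\|\ \le\ C\ell. \tag{16}$$
For accepted $\pi$, the second test then gives $\operatorname{tail}_{8k}(S_2T_-S_3^\top)\le40\sqrt k$. Together with (16), this yields
$$\|S_2T_-S_3^\top\|_F^2\le Ck\ell^2. \tag{17}$$

Now fix an anchor set and a grid vector with $\|T_-\|_F^2\ge C_6\sqrt n\,\ell^3$. Apply the lower tail in (G3) first to $S_3$ and $T_-$. Then, given $S_3$, apply it to $S_2$ and $T_-S_3^\top$. The probability that (16) holds while
$$\|S_2T_-S_3^\top\|_F^2<\tfrac14\|T_-\|_F^2$$
is at most $2\exp(-cC_6n^{3/2}\ell)$. There are at most $(d+1)^{2k+80n^{3/2}}$ choices of anchor set and grid vector. For large $C_6$, this event therefore occurs for none of them, with probability at least $1-e^{-n}$.

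By (17), every accepted $\pi$ now satisfies $\|T_-\|_F^2\le K$ and $\operatorname{rank}T_+\le K$. Thus
$$\operatorname{tail}_K(T_\pi)^2\le K. \tag{18}$$

**The candidates are few, and one is accurate.** By (18) and Theorem 3.4, the predictors considered in Step 3 for one anchor set lie in $\exp(CK\ell^3)$ balls of radius $\sqrt{5a}$. Their coefficients satisfy $\|b\|_1\le20\sqrt{an}$. By (13), two predictors in the same ball are within $C_3\sqrt{a\ell}$ on block 2, for a suitable $C_3$. So at most one is kept from each ball. Each anchor net has at most $(3n^{3/2})^{2k}$ points. In total there are at most $\exp(CK\ell^3)$ candidates.

By maximality and (13), some kept predictor is within $C\sqrt{a\ell}$ of the vector $\Psi b$ in (15). The vector $(I-Q)(u-\Psi b)$ lies in the span of the anchors and has norm at most $1+20\sqrt{an}\le n/2$. It is therefore within $2/\sqrt n$ of the anchor net. Hence some candidate has risk at most $Ca\ell$. By Lemma 6.1 and (11), Step 4 returns $\bar\beta$ with $R(\bar\beta)\le C\mathcal E$.

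**Training with the chosen rates.** Let $\hat\gamma$ be the odds from Step 5, and put $\hat T=\sum_i\hat\gamma_i\phi_i\phi_i^\top$. Now let $Q$ and $\pi$ refer to the selected candidate. By construction, $\sum_i\bar\beta_i^2/\hat\gamma_i\le6a$. So (3) gives $\langle u,(I+\hat T)^{-1}u\rangle\le C\mathcal E$.

By (12), $Q\hat TQ=QT_\pi Q$, and interlacing gives $\lambda_{j+2k}(\hat T)\le\lambda_j(T_\pi)$. In view of (18) and $\operatorname{tr}T_\pi\le80n$, Lemma 6.3 applies on block 5 with $K+2k$ in place of $K$. The fit has risk at most $C\mathcal E$. All failure probabilities sum to at most $Cn^{-2}\le1/n$. □

### 6.5 PROOF OF THEOREM 3.2

The distribution (5) has the form (1), with $\sigma^2=1+\operatorname{Var}(v\mid x)$. For every predictor $f$,
$$R(f)=\mathbb E(f-v)^2-\operatorname{Var}(v\mid x),\qquad\operatorname{Var}(v\mid x)\le1/(N\rho^2)=\delta/n. \tag{19}$$

**Lemma 6.6.** *If $\log(n)/n\le\delta^2\le c$, then (5) has $\epsilon^*\le C_7\delta^2$.*

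*Proof.* Give odds $1/n$ to the neurons in $H$ and zero to the others. On $H$, write $X=\rho V\mathbf 1^\top+\Xi$. Here $V$ holds the sample values of $v$, and $\Xi$ is $n\times N$ with independent $N(0,1-\rho^2)$ entries. Write $\|X_i\|^2=n(1+\eta_i)$. By (G1) and Gaussian tail bounds, with probability at least $1-n^{-4}$,
$$\max_i|\eta_i|\le C\sqrt{\log(n)/n},\qquad n/2\le\|V\|^2\le2n,\qquad\|y\|\le C\sqrt n,$$
$$|\langle V,g\rangle|\le C\sqrt{n\log n},\qquad\|\Xi\mathbf 1\|\le Cn^{3/2},\qquad\|\Xi\Xi^\top/N-(1-\rho^2)I\|\le C/\sqrt n.$$

Let $\beta$ be the fit, $r=y-X\beta$ and $\kappa=\rho\sum_i\beta_i$. Comparing with zero in (2) gives $\|r\|\le C\sqrt n$ and $\|\beta\|\le C/\sqrt n$. The first-order conditions are $(1+\eta_i)\beta_i=\langle X_i,r\rangle/N$. Thus
$$\beta=\big(\rho\langle V,r\rangle\mathbf 1+\Xi^\top r\big)/N+\Delta,\qquad\|\Delta\|\le C\sqrt{\log n}/n. \tag{20}$$
Summing the coordinates gives $\kappa/\rho=\rho\langle V,r\rangle+O(\sqrt{\log n})$. Since $\rho^{-2}=n\delta$,
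$$|\langle V,r\rangle|\le n\delta|\kappa|+C\sqrt{n\log n}.$$
Applying $V^\top\Xi$ to (20) gives
$$|\langle V,\Xi\beta\rangle|\le C|\langle V,r\rangle|+C\sqrt{n\log n}.$$
Now take the inner product of $(1-\kappa)V=r-g+\Xi\beta$ with $V$. We get $|1-\kappa|\le C\delta|\kappa|+C\delta$, and hence $|1-\kappa|\le C\delta$. The risk is at most $(1-\kappa)^2+\|\beta\|^2\le C\delta^2$.

On every sample, comparison with zero gives
$$R(\beta)\le2+2\|\beta\|_1^2\le2+2\|y\|^2\sum_{i\in H}\frac1{n\|X_i\|^2}.$$
The right side has second moment at most $Cn^2$. So the exceptional event contributes at most $C/n$ to the expected risk. □

**Lemma 6.7.** *Suppose that $\int(dP_1/dP_0)^2\,dP_0\le\Lambda$. Choose a uniform $N$-subset $H$ of $d$ columns. Draw the columns independently, from $P_1$ on $H$ and from $P_0$ elsewhere. The resulting law is within total variation distance $\frac12(e^{\Lambda N^2/d}-1)^{1/2}$ of $P_0^{\otimes d}$.*

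*Proof.* With an independent copy $H'$ of $H$, the second moment of the likelihood ratio is at most
$$\mathbb E\Lambda^{|H\cap H'|}=\sum_{J\subseteq H}(\Lambda-1)^{|J|}\Pr(J\subseteq H')\le(1+\Lambda N/d)^N.$$
The claim follows by Cauchy–Schwarz. □

*Proof of Theorem 3.2.* Set $\delta^2=\epsilon/C_7$ and $\alpha^2=\delta\log(d)/48$, taking $C_7\ge1$ so that $\alpha^2<1$. By Lemma 6.6, every $H$ gives $\epsilon^*\le\epsilon$.

Draw $H$ uniformly. Consider $n+1$ samples together with their latent variables $v_0,w,g$, and use the last sample as a test point. We compare this experiment with the one in which $H$ is empty.

Let $V,V_0$ hold the $n+1$ values of $v,v_0$. Since $\operatorname{Var}(v-v_0)\le2\alpha^2$, we have $\|V-V_0\|^2\le4n\alpha^2$ with probability at least $1-e^{-cn}$. Given such latent variables, Lemma 6.7 applies with
$$\Lambda=\exp\Big(\frac{\rho^2\|V-V_0\|^2}{1-\rho^2}\Big)\le e^{8\alpha^2/\delta}=d^{1/6}.$$
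As $d\ge n^6$, we have $\Lambda N^2/d\le1/n$. The two experiments are therefore within $C/\sqrt n$ in total variation.

Suppose that, for every $H$, the learner has $R(\hat f)\le\alpha^2/1000$ with probability at least $1/2$. For large $n$, (19) shows that such an output satisfies $\mathbb E(\hat f-v)^2\le\alpha^2/400$. By Markov's inequality, the event $|\hat f(x)-v|\le\alpha/10$ at the test point then has probability at least $3/8$.

When $H$ is empty, the test value of $w$ is independent of $(\hat f(x),v_0)$. The same event then has probability at most $0.2/\sqrt{2\pi}<0.08$. This is a contradiction for large $n$. Since $\alpha^2/1000\ge c\sqrt\epsilon\log d$, the theorem follows. □

### 6.6 PROOFS OF PROPOSITIONS 4.1 AND 4.2

*Proof of Proposition 4.1.* Use (5) with all neurons in $H$ and $\delta^2=\epsilon/C_7$. Then $\epsilon^*\le\epsilon$ by Lemma 6.6.

The expected risk of least squares on $s$ neurons is the sum of two nonnegative terms. The estimation error is at least $s/n$, by Jensen's inequality for the inverse Wishart matrix. The approximation error is
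$$\frac1{1+s\rho^2/(1-\rho^2)}-\operatorname{Var}(v\mid x)\ge\frac1{1+2s/(n\delta)}-\frac\delta n.$$
If $s\ge n\sqrt\delta$, the first term is at least $\sqrt\delta$. Otherwise the second is at least $\sqrt\delta/4$. □

*Proof of Proposition 4.2.* Let $|H|=N=n^2$. With probability $1/2$ a sample is *clean*: $y=1$ and every $x_i=n^{-1/2}$. Otherwise $y$ is a uniform sign, and the $x_i$ are conditionally independent signs with mean $y/\sqrt n$ on $H$ and mean zero elsewhere.

Take $\theta_i=1/2$ on $H$ and zero elsewhere. At $\beta_i=\sqrt n/N$ on $H$, each of the two terms in (2) has expectation at most one. So the optimal value has expectation at most $2$.

Let $\beta$ be the fit and $\kappa=\sum_i\beta_i/\sqrt n$. Its test error is at most $(1-\kappa)^2+\|\beta\|^2$. If there are at least $n/4$ samples of each type, the optimal value is at least $n/4$ times this quantity. The opposite event has probability at most $2e^{-n/8}$. Since $\|X_i\|^2\ge1$, we always have $\|\beta\|^2\le n$, so this event contributes at most $1/n$. The expected error is therefore at most $9/n$.

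For the learner, draw $H$ uniformly and condition on the types and labels of $n+1$ samples. Lemma 6.7 applies with $\Lambda=(1+1/n)^{n+1}\le4$. So the experiment is within $C/\sqrt n$ of the one with $H$ empty. In the latter, the label of a test point that is not clean is a fair coin given everything the learner sees. Hence $|\hat f(x)-y|\ge1$ with probability at least $1/4$. For large $n$, this event has probability at least $1/5$ for some $H$. □
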